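\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\DV}{\textsc{Dis-Vol}}
\newcommand{\LS}{\textsc{Local-Sat}}
\newcommand{\uc}{\underline c}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Robust single-stage selection with a volume budget:\\ when can enumeration be beaten?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the enumeration algorithms for the two single-stage robust selection problems with discrete uncertainty and a volume budget can be accelerated. Let $B$ be the number of sets of at most $p$ out of $n$ items. Up to a polynomial factor, both problems can be solved in time $B$. If $p=o(\log n)$, then the exponent can be halved to $n^{\lceil p/2\rceil+o(p)}$. For fixed $p\ge2$ and polynomially bounded integers, the best exponent is exactly that of $p$-SUM.

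Just above $p=\log n$, a barrier appears. Let $p\ge(\log n)^{1+\delta}$ be a regularly growing function of $n$, with $p\le n/2$ for the second problem, and let $0<\beta<\delta/(2+\delta)$. An algorithm with running time $B^{1-\varepsilon}$, even with a pseudo-polynomial factor, would solve satisfiability for $m$ circuits with $m^\beta$ gates each, on $m$ variables, in time $2^{(1-\varepsilon+o(1))m}$. If this task admits no exponential speed-up for some $\beta<1$, then $2^n$ is optimal for both selection problems. If it admits none for any $\beta>0$, then the speed-up ends at $p=(\log n)^{1+o(1)}$.
\end{abstract}

{\bf Keywords:} robust optimization -- budgeted uncertainty -- selection problem -- exact algorithms -- fine-grained complexity

\section{Introduction and literature review}

Lhomme et al.~\cite{L} introduce single-stage versions of the robust selection problems of Kasperski and Zieli\'nski~\cite{KZ} and Chassein et al.~\cite{CGKZ}. The decision maker selects items at fixed or uncertain costs, and an adversary then raises some uncertain costs within a budget. Among the unweighted variants, the hard ones are those in which each cost is raised fully or not at all, and the budget bounds the total increase. These problems are denoted as $\DV(p)$ and $\DV(p,k)$. In~\cite{L}, they are shown to be $\Sigma_2^p$-hard, and for fixed $p$ they are solved by enumeration in $O(n^p)$ and $O(n^{2p})$ time. Faster algorithms and pseudo-polynomial solvability are left open. We ask how much of the enumeration is necessary.

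Both problems are close to knapsack interdiction. Caprara et al.~\cite{CCLW} prove that this problem is $\Sigma_2^p$-complete, and NP-complete in unary encoding. Gr\"une and Wulf~\cite{GW} give a general framework for $\Sigma_2^p$-completeness. Approximation algorithms are developed in~\cite{CCLW,CWZ,Wen}. These results do not determine the exponent of exact algorithms.

Tight exponents are obtained by Cygan et al.~\cite{Cyg} for hitting set and by P\u{a}tra\c{s}cu and Williams~\cite{PW} for dominating set. We borrow their idea of encoding groups of Boolean variables by selected elements. In those problems the constraints are listed explicitly, whereas our adversary has a single knapsack constraint. Numerical problems of this kind often allow the meet-in-the-middle method of Horowitz and Sahni~\cite{HS}. The closest result in this direction is due to Bringmann et al.~\cite{BKW}. They combine the method with range searching to approximate vector knapsack, and they prove that the two-dimensional case is equivalent to $k$-SUM up to a fixed polynomial factor. We show that our problems behave like $k$-SUM when $p$ is small and are as hard as a satisfiability problem when $p$ is large. We are not aware of earlier results of either type for them.

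The choice of the satisfiability problem needs a comment. Refutations of the Exponential Time Hypothesis were announced in October 2026, see~\cite{MIT}, so we use neither it nor its strong form for clauses of fixed width. The running time quoted in~\cite{MIT} for formulas in conjunctive normal form of length $\ell$ is $2^{O(\ell/\sqrt{\log\ell})}$. It does not beat $2^m$ for $m$ variables and $\ell=m^{1+\beta}$. Our reduction starts from a problem that captures arbitrary Boolean formulas of such lengths, for $\beta<1$. The reduction is unconditional. The lower bounds drawn from it depend on a hypothesis stated in Section~\ref{SForm}.

Section~\ref{SAlg} contains the algorithms and the equivalence with $p$-SUM. Section~\ref{SLow} proves the main result, which is the lower bound for $p$ above $\log n$. In Section~\ref{SW}, the results are extended to weighted uncertainty, and the normalized cardinality problems left open in~\cite{L} are shown to be NP-hard. The last section gives a table of results and open questions.

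\section{Formulating the problems}\label{SForm}

Each item $i\in N=\{1,\ldots,n\}$ has a fixed cost $C_i$, a nominal uncertain cost $\uc_i$ and a deviation $d_i$. The budget is $\Gamma$. Unless stated otherwise, these data are non-negative integers, $U\ge2$ is an upper bound on them, and $L=\lceil\log U\rceil$. Logarithms are binary. We write $d(S)=\sum_{i\in S}d_i$, and similarly for other vectors. Put
\[
\varphi(Y)=\max\{d(S):S\subseteq Y,\ d(S)\le\Gamma\},\qquad B(n,p)=\sum_{j=0}^p\binom nj .
\]

{\bf Problem} $\DV(p)$: minimize $C(X)+\uc(Y)+\varphi(Y)$ over disjoint sets $X,Y\subseteq N$ with $|X|+|Y|=p$.

{\bf Problem} $\DV(p,k)$: minimize the same function over $X,Y\subseteq N$ with $|X|=|Y|=p$ and $|X\cap Y|\ge p-k$.

We compare them with the following two problems.

{\bf Problem} $p$-SUM: given $p$ lists of $n$ integers, can one number be chosen from each list so that the sum is zero?

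{\bf Problem} $\LS(\beta)$, $0<\beta<1$: given at most $m$ circuits on the same $m$ Boolean variables, each with at most $\lceil m^\beta\rceil$ gates, is there an assignment on which all of them output~1? A gate applies any binary Boolean function to variables or earlier gates. The last gate is the output.

\begin{observation}\label{OForm}
If $0<\beta'<\beta$, then satisfiability of a Boolean formula with $m$ variables and at most $m^{1+\beta'}$ binary gates reduces in polynomial time to $\LS(\beta)$ with $m+o(m)$ variables.
\end{observation}

\begin{proof}
Put $b=\lfloor m^\beta/2\rfloor$. Repeatedly take a minimal subformula with at least $b$ gates. It has at most $2b-1$ gates. Replace it by a new variable, and add a circuit requiring that the variable equals the subformula. There are $O(m^{1+\beta'-\beta})=o(m)$ steps. The remaining formula is the last circuit.
\end{proof}

{\bf Hypothesis} H$(\beta)$: there is no $\varepsilon>0$ such that $\LS(\beta)$ can be solved in $O(2^{(1-\varepsilon)m})$ time.

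The hypothesis becomes weaker as $\beta$ grows. If it fails, then Observation~\ref{OForm} gives an exponential speed-up for all formulas of size $m^{1+\beta'}$, $\beta'<\beta$. We know of no such algorithm. Each circuit expands into $2^{o(m)}$ clauses, so H$(\beta)$ implies the strong hypothesis for clauses of unbounded width, which is reported as open in~\cite{MIT}. We do not claim the converse.

\section{Few selected items: faster algorithms}\label{SAlg}

\subsection{Enumerating the uncertain items only}

\begin{property}\label{PX}
Order the items by $C_i$, breaking ties by index, and fix $Y$. In $\DV(p)$, a best set $X$ consists of the first $p-|Y|$ items outside $Y$. In $\DV(p,k)$, a best set is $X=K\cup Z$, where $K$ consists of the first $p-k$ items of $Y$, and $Z$ of the first $k$ items outside $K$. The set $Z$ lies among the first $p$ items of $N$.
\end{property}

\begin{proof}
The first claim is clear. If a feasible $X$ in $\DV(p,k)$ misses an item of $K$, then it contains an item of $Y\setminus K$. Exchanging the two keeps feasibility and does not raise the cost. Once $K\subseteq X$, the other $k$ items are unrestricted. The last claim follows from $|K|=p-k$.
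\end{proof}

We have $\varphi(Y)=d(Y)$ if $d(Y)\le\Gamma$, and $\varphi(Y)=\max_{i\in Y}\varphi(Y\setminus\{i\})$ otherwise. Computing these values for all $Y$ with $|Y|\le p$ and applying Property~\ref{PX} gives the following benchmark.

\begin{theorem}\label{TEnum}
The problems $\DV(p)$ and $\DV(p,k)$ can be solved in $B(n,p)(nL)^{O(1)}$ time, and hence in $2^n(nL)^{O(1)}$ time.
\end{theorem}

\subsection{Meeting in the middle}

Let $p\ge2$. For $\xi\in\mathbb R_{\ge0}^p$, define
$\Phi(\xi)=\max\{\xi(S):S\subseteq\{1,\ldots,p\},\ \xi(S)\le\Gamma\}$.

{\bf Problem} \textsc{Slots}: for each slot $j=1,\ldots,p$, there are given a set $N_j\subseteq N$, costs $c_j(i)$ and deviations $d_j(i)$. Choose $i_1<\cdots<i_p$ with $i_j\in N_j$ to minimize $\sum_jc_j(i_j)+\Phi(d_1(i_1),\ldots,d_p(i_p))$.

\begin{property}\label{PSlots}
Each of $\DV(p)$ and $\DV(p,k)$ reduces to at most $4^p$ instances of \textsc{Slots}.
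\end{property}

\begin{proof}
For $\DV(p)$, enumerate which slots belong to $X$. These slots have cost $C_i$ and deviation 0. The others have cost $\uc_i$ and deviation $d_i$. All $N_j$ equal $N$.

For $\DV(p,k)$, the slots hold $Y$ and have deviations $d_i$. Enumerate the $k$-subset $Z$ of the $p$ first items in Property~\ref{PX}, and the $p-k$ slots that hold $K$. These slots have $N_j=N\setminus Z$ and cost $C_i+\uc_i$. The others have $N_j=N$ and cost $\uc_i$. Add the constant $C(Z)$. Every choice gives a feasible pair $(K\cup Z,Y)$ with its true cost, and an optimal pair occurs among them.
\end{proof}

The function $\Phi$ depends on $2^p$ comparisons with $\Gamma$, which is too many for range searching. We therefore triangulate the arrangement of subset-sum hyperplanes. This arrangement also underlies the linear search algorithm of Meyer auf der Heide~\cite{MadH}.

\begin{property}\label{PSimp}
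In $2^{O(p^2)}L^{O(1)}$ time, the box $[0,U]^p$ can be partitioned into $2^{O(p^2)}$ regions. Each region is described by at most $2p+1$ strict or non-strict linear inequalities with integer coefficients of bit length $p^{O(1)}L$. On each region, $\Phi(\xi)=\xi(S)$ for one known set $S$.
\end{property}

\begin{proof}
Take the hyperplanes $\xi(S)=\Gamma$ for $S\ne\varnothing$, the hyperplanes $\xi(S)=\xi(S')$ for $S\ne S'$, and those bounding the box. There are $J=2^{O(p)}$ of them. They divide the box into relatively open faces. On each face, the family of feasible sets $S$ and the order of the values $\xi(S)$ are constant. Hence, one set attains the maximum throughout the face.

Choose a point $v_F$ in each face $F$. For every chain $F_0,\ldots,F_j$ in which each face lies in the boundary of the next, take the relative interior of the simplex with vertices $v_{F_0},\ldots,v_{F_j}$. These sets form the barycentric subdivision. They partition the box, and the set of a chain lies in its last face. Each is described by $p-j$ equations and $j+1$ strict inequalities, that is, by at most $2p+1$ inequalities.

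There are at most $(J+1)^p$ faces of dimension $p$, and every face has at most $J$ facets. Thus, there are at most $(J+1)^pJ^p$ maximal chains, each with at most $2^{p+1}$ subchains. This is $2^{O(p^2)}$ in total.

To list the faces, start from those of the box, insert the other hyperplanes one at a time, and test sign vectors by linear programming. A basic solution that maximizes the least slack gives a point $v_F$ of bit length $p^{O(1)}L$. Incidences are read from the sign vectors, and the inequalities follow by Cramer's rule.
\end{proof}

Fix an instance of \textsc{Slots} and a region. List all increasing choices for the first $\lceil p/2\rceil$ slots, called \emph{left}, and for the remaining slots, called \emph{right}. Each list has at most $M=n^{\lceil p/2\rceil}$ members. A left and a right choice form a feasible solution in the region if and only if they satisfy the inequalities of the region and $i_{\lceil p/2\rceil}<i_{\lceil p/2\rceil+1}$.

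Each of these at most $2p+2$ conditions compares a number computed from the left choice with a number computed from the right choice. Inside the region, the objective is a sum of a left and a right term. The best partner of a right choice is therefore found by an orthogonal range minimum query in dimension at most $2p+2$. Multidimensional divide-and-conquer~\cite{Ben} answers all queries with $M(\log M)^{O(p)}$ operations. Since $p\log\log n\le p^2+(\log\log n)^2$, we obtain the following theorem.

\begin{theorem}\label{TMitm}
The problems $\DV(p)$ and $\DV(p,k)$ can be solved in $2^{O(p^2)}n^{\lceil p/2\rceil+o(1)}L^{O(1)}$ time. If $p\to\infty$ and $p=o(\log n)$, then this is $B(n,p)^{1/2+o(1)}L^{O(1)}$.
\end{theorem}

\subsection{Fixed $p$}

The \emph{exponent} of a problem is the infimum of all $\sigma$ such that, for every constant $c$, instances with integers of absolute value at most $n^c$ can be solved in $O(n^\sigma)$ time. Algorithms are either deterministic throughout or randomized throughout.

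\begin{theorem}\label{TSum}
For fixed $p\ge2$ and $0\le k\le p$, the problems $\DV(p)$, $\DV(p,k)$ and $p$-SUM have the same exponent.
\end{theorem}

\begin{proof}
We first reduce the selection problems to $p$-SUM. Apply Properties~\ref{PSlots} and~\ref{PSimp}, and use binary search on the objective value. Each resulting question asks for indices $i_j\in N_j$ satisfying a constant number of inequalities $\sum_jf_j(i_j)>T$. These express the region, the order of the indices and the bound on the cost. All numbers are polynomially bounded integers. By adding constants, assume that they are non-negative.

We replace inequalities by equations using the scaling idea of~\cite{VW}. Put
\[
\Delta_e=\sum_j\lfloor f_j(i_j)/2^e\rfloor-\lfloor T/2^e\rfloor .
\]
If $\Delta_e\ge1$ for some $e$, then the inequality holds. Conversely, let it hold. Then $\Delta_0\ge1$, and $\Delta_e=0$ for all $e$ beyond some $O(\log n)$. The last $e$ with $\Delta_e\ge1$ satisfies $\Delta_e\le2\Delta_{e+1}+p\le p$. Thus, the inequality is a disjunction of $O(\log n)$ equations $\Delta_e=b$ with $1\le b\le p$. Enumerate one equation for each inequality, and combine the chosen equations into one by using a sufficiently large base. This gives $(\log n)^{O(1)}$ instances of $p$-SUM. A solution is recovered by repeatedly halving the lists.

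For the other direction, let the lists have entries in $[-W,W]$. Replace an entry $a$ of list $j$ by $a+W+(2pW+1)(p+1)^j$, and put $T=pW+(2pW+1)\sum_{j=1}^p(p+1)^j$. A set of $p$ new numbers has sum $T$ if and only if it takes one entry from each list and these entries sum to zero.

It remains to decide whether $p$ of given positive integers $a_i$ sum to $T$. Let $A=\sum_ia_i$, and assume $1\le T\le A$. Put $D=(A+2)A+1$ and
\[
d_i=D+a_i,\quad \uc_i=(A+1)a_i,\quad \Gamma=pD+T-1,\quad V=(p-1)D+(A+2)T .
\]
Set $C_i=V+1$ in $\DV(p)$ and $C_i=0$ in $\DV(p,k)$. In both cases, the optimum is at most $V$ if and only if $\uc(Y)+\varphi(Y)\le V$ for some $Y$ with $|Y|=p$.

Any $p-1$ deviations fit into the budget, and all deviations of $Y$ fit exactly when $a(Y)<T$. If $a(Y)<T$, then the cost is at least $pD>V$. If $a(Y)>T$, then it is at least $(p-1)D+(A+1)(T+1)>V$. If $a(Y)=T$, then it is at most $(A+1)T+(p-1)D+T=V$.
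\end{proof}

Thus, the exponent $\lceil p/2\rceil$ can be lowered exactly when it can be lowered for $p$-SUM. For odd $p\ge3$, small improvements have recently been obtained~\cite{AV,CIMY}, and they carry over to both selection problems.

\section{Many selected items: the lower bound}\label{SLow}

Call an integer function $p(n)\le n$ \emph{regular} if it is computable in time polynomial in $n$ and $p(n+1)\le p(n)+1$ for all large $n$. Examples are $\lceil(\log n)^a\rceil$, $\lceil\sqrt n\rceil$ and $\lfloor n/2\rfloor$.

\begin{theorem}\label{TMain}
Let $0<\beta<1$, $a>(1+\beta)/(1-\beta)$ and $\theta\ge0$. Let $p(n)$ be regular, with $p(n)\ge(\log n)^a$ for all large $n$. If the instances of $\DV(p)$ with $p=p(n)$ can be solved in $B(n,p)^\theta(nU)^{O(1)}$ time, then $\LS(\beta)$ can be solved in $2^{(\theta+o(1))m}$ time. If $p(n)\le n/2$, then the same holds for $\DV(p,k)$ with any choice of $k$.
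\end{theorem}

Almost all selected items will encode an assignment. The other $o(p)$ items must enable the adversary to find a violated circuit, although the circuits may have far more than $p$ gates in total. This is possible because the adversary evaluates only one circuit, and because $q$ items can store a table of about $q^2$ bits.

In this section, $n$ is large and $\tO$ hides factors polynomial in $\log p$. Note that $\log\log n\le\log p$.

\subsection{Encoding the assignment}

Put $\Lambda=\log B(n,p)$, $p_0=\min\{p,\lfloor n/2\rfloor\}$ and
\begin{gather*}
h=\lceil\log p_0\rceil,\qquad g=\lfloor hn/p_0\rfloor,\qquad t=\lfloor(1-1/h)p_0/h\rfloor,\\
r=p_0-th,\qquad \kappa=\Big\lfloor\log\binom gh\Big\rfloor .
\end{gather*}
There are $t$ \emph{blocks} of $g$ \emph{main items} each. Within a block, the items have positions $0,\ldots,g-1$. A choice of positions $j_1<\cdots<j_h$ has \emph{rank} $\sum_{\nu=1}^h\binom{j_\nu}{\nu}$. The rank is a bijection onto $\{0,\ldots,\binom gh-1\}$, so its $\kappa$ lowest bits can form any word.

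Call a set of main items \emph{balanced} if it contains exactly $h$ items of each block. A balanced set encodes $t\kappa$ bits, and every string of this length has an encoding.

\begin{property}\label{PCap}
We have $r\ge p_0/h$, $\ tg+r\le n$, $\ \kappa\le h\log n$ and $t\kappa=(1-o(1))\Lambda$.
\end{property}

\begin{proof}
By definition, $p_0/h\le r\le p_0/h+h\le n/h$ and $tg\le(1-1/h)n$. Also, $2h\le g\le n$. This proves the first three claims.

Let $H$ be the binary entropy function. We use the standard estimates $\binom gh\ge2^{gH(h/g)}/\sqrt{8h}$ and, for $p\le n/2$, $B(n,p)\le2^{nH(p/n)}$, see~\cite[Ch.~10]{MS}. Since $gH(h/g)\ge2h$ and $h\to\infty$, we have $\kappa\ge(1-o(1))gH(h/g)$. Furthermore, $p_0/n\le h/g\le1/2$ and $tg=(1-o(1))n$. Hence,
\[
t\kappa\ge(1-o(1))\,nH(p_0/n)\ge(1-o(1))\Lambda ,
\]
where $\Lambda\le n$ is used if $p>n/2$. Finally, $2^{t\kappa}\le\binom gh^t\le B(n,p)$.
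\end{proof}

Consider an instance of $\LS(\beta)$ with $m\le t\kappa$ variables, and identify them with distinct encoded bits. By adding copying gates, assume that every circuit has exactly $s=\lceil m^\beta\rceil$ gates.

\subsection{Constructing the adversary's test}

A \emph{test} is a system of linear equations with integer coefficients in binary variables. It has a variable $\sigma_i$ for each main item $i$, with non-negative coefficients only, and it has further \emph{auxiliary} variables. The test \emph{accepts} a set $S$ of main items if it has a solution in which $\sigma$ is the incidence vector of $S$.

For equation $j$, let $R_j$ be one plus the sum of the absolute values of its coefficients and its constant term. The \emph{size} of the test is the number of auxiliary variables plus $\sum_j\log R_j$.

\begin{property}\label{PTest}
In time polynomial in $n$, one can construct a test of size $\tO(\sqrt{ms}+s\log n)$ such that:
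\begin{itemize}
\item[(i)] every set of $h+1$ items of one block is accepted, and the empty set is not;
\item[(ii)] a balanced set contains an accepted subset if and only if the assignment it encodes makes one of the given circuits output 0.
\end{itemize}
\end{property}

\begin{proof}
For binary variables, the equation $z_1+z_2+2z_3-z_4=2$ can be satisfied by a choice of $z_4$ exactly when $z_3$ is the NAND of $z_1$ and $z_2$. Therefore, we may run any Boolean circuit on auxiliary variables and require its output to be 1, at a size proportional to its number of gates. Inputs that are not otherwise constrained are called \emph{guessed}.

We use two standard, efficiently constructible families of circuits. Integers with $b$ bits can be multiplied and divided with $b(\log b)^{O(1)}$ gates~\cite[Ch.~3]{Weg}. A list of $b$ records can be sorted by a network with $O(b\log^2b)$ comparators~\cite{Bat}. The test has three parts.

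\medskip\noindent{\it Part 1: fetching a circuit.}
The \emph{address} of a variable is its block together with its bit number. Gates have the separate addresses $1,\ldots,s$. Every address has $O(\log p)$ bits. A given circuit is described by the function and the two input addresses of each gate, using $\ell=O(s\log p)$ bits in total.

Arrange the descriptions in a table with $W=\lceil\sqrt{m/\ell}\rceil$ columns and $\lceil m/W\rceil$ rows, repeating descriptions to fill it. Read row $j$ as an integer $T_j$ with $W\ell$ bits. Introduce auxiliary variables $\rho_j$ and $\tau_\nu$, and require
\[
\sum_j\rho_j=1,\qquad \sum_jT_j\rho_j=\sum_{\nu=0}^{W\ell-1}2^\nu\tau_\nu .
\]
The bits $\tau_\nu$ then spell one row. A multiplexer with $O(W\ell)$ gates extracts a guessed entry of this row. Thus, Part~1 supplies the description of exactly one given circuit, and any of them can be supplied. Its size is $O(\sqrt{m\ell}+\ell)$. A similar square-root saving is known from the synthesis of threshold circuits~\cite{Lup}.

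\medskip\noindent{\it Part 2: reading the set $S$.}
The \emph{name} $e(i)$ of a main item is the positive integer formed by concatenating its block number, counted from 1, and its position, written with $\lceil\log g\rceil$ bits. Put $u=2sh$. Take a prime $Q=n^{O(1)}$ larger than $u$ and all names.

Require that $\sum_i\sigma_i$ and $u$ new auxiliary variables together sum to $u$. This enforces $|S|\le u$. For $\nu=1,\ldots,u$, require
\[
\sum_i\big(e(i)^\nu\bmod Q\big)\sigma_i=P_\nu ,
\]
where $P_\nu$ is written in binary with $O(\log n)$ auxiliary variables.

We recover $S$ from these power sums by Newton's identities, as in~\cite{EG}. Guess a list $e_1,\ldots,e_u\in\mathbb F_Q$. Compute $f(\zeta)=\prod_{j=1}^u(1-e_j\zeta)$ over $\mathbb F_Q$, and check that
\begin{equation}\label{ENewton}
\zeta f'(\zeta)+f(\zeta)\sum_{\nu=1}^uP_\nu\zeta^\nu\equiv0\pmod{\zeta^{u+1}} .
\end{equation}
The polynomial $f_S(\zeta)=\prod_{i\in S}(1-e(i)\zeta)$ satisfies~(\ref{ENewton}), as can be seen from its logarithmic derivative. In terms of the coefficients of $f$, condition~(\ref{ENewton}) reads $\nu f_\nu=-\sum_{j=1}^\nu P_jf_{\nu-j}$ for $1\le\nu\le u$. Since $f_0=1$ and $u<Q$, it determines $f$. Hence, it holds if and only if $f=f_S$.

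By unique factorization, the check succeeds exactly when the list contains the name of each item of $S$ once, in any order, and its other entries are zero. Compute $f$ by a balanced product tree, and multiply polynomials by packing their coefficients into integers. Then Part~2 has size $\tO(u\log n)=\tO(s\log n)$.

\medskip\noindent{\it Part 3: the verdict.}
A final circuit outputs 1 if at least one of two checks succeeds. Check~A requires that $e_1,\ldots,e_{h+1}$ are non-zero names from the same block.

Check~B evaluates the fetched circuit. It verifies accesses by sorting, in the manner of~\cite{GS}. Divide the list into $2s$ consecutive groups of $h$ entries. Call a group \emph{complete} if it consists of non-zero names from one block in increasing order. For a complete group, compute the rank and produce $\kappa$ \emph{source records}, each consisting of the address and the value of an encoded bit. For any other group, produce $\kappa$ source records with a reserved address that is never used otherwise. A rank requires $O(h^2)$ arithmetic operations on integers with $O(h\log n)$ bits, so all groups together need $\tO(s\log n)$ gates.

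Guess the two input values and the output value of each gate of the fetched circuit. Check that they obey the function of the gate and that the last output is 0. Each gate output gives a source record, and each gate input gives a \emph{request record}, again with an address and a value. Sort all $O(s\kappa)$ records by address, with sources before requests. Check~B succeeds if, in addition, every request is immediately preceded by a record with the same address and value. In that case, every request agrees with a source for its address. Since $\kappa\le h\log n$, Part~3 has size $\tO(s\log n)$.

\medskip
We now verify the claims. A set of $h+1$ items of one block passes Check~A when its names are listed first. The empty set fails Check~A. It also fails Check~B, because the first gate requests a variable and no group is complete. This proves~(i).

Let $Y'$ be balanced, and let $S\subseteq Y'$ be accepted. Check~A cannot succeed, so Check~B does. Every complete group lists all $h$ items of $Y'$ in its block. Therefore, the sources for variables carry the encoded values. By induction over the gates, all guessed gate values are correct, and the fetched circuit outputs~0.

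Conversely, suppose that a given circuit outputs 0. It reads variables from at most $2s$ blocks. Let $S$ consist of the items of $Y'$ in these blocks. Fetch this circuit, list one block per group, fill the list with zeros, and guess the true gate values. Then Check~B succeeds. This proves~(ii).
\end{proof}

\begin{property}\label{POne}
Let the test of Property~\ref{PTest} have size $q$ and auxiliary variables $z_j$. In polynomial time, it can be replaced by one equation
\[
\sum_i\alpha_i\sigma_i+\sum_j\alpha'_jz_j=T
\]
that accepts the same sets, where all $\alpha_i$, $\alpha'_j$ and $T$ are integers in $[0,2^q]$, and $T\ge1$.
\end{property}

\begin{proof}
Write the equations as $E_j=0$. On binary vectors, $|E_j|<R_j$. Consider the equation $\sum_jR_1\cdots R_{j-1}E_j=0$. Reduction modulo $R_1$ gives $E_1=0$, and induction gives $E_j=0$ for all $j$. Hence, this equation is equivalent to the system. The absolute values of its coefficients and constant term sum to less than $\prod_jR_j\le2^q$.

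The coefficients of $\sigma$ are non-negative. Replace each auxiliary variable that has a negative coefficient by its complement. Some set is accepted, so $T\ge0$. The empty set is not accepted, so $T\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{TMain}}

\begin{proof}
{\it Choice of $n$.} Given an instance of $\LS(\beta)$ with large $m$, take the least $n$, above a fixed constant, for which $t\kappa\ge m$. Pascal's rule gives $B(n,p+1)\le(n+1)B(n-1,p)$. By regularity, $\Lambda(n)\le\Lambda(n-1)+\log(n+1)$. Also, $\Lambda\ge p_0=\Omega((\log n)^a)$ with $a>1$. Property~\ref{PCap} and the minimality of $n$ now give
\begin{equation}\label{ESize}
\Lambda=(1+o(1))m,\qquad \log n=o(m),\qquad p=O(m).
\end{equation}

We have $m\le t\kappa\le p\log n\le p^{1+1/a}$. Put $\mu=(1+\beta)(1+1/a)/2$. The assumption on $a$ says that $\mu<1$. Since $\sqrt{ms}=O(p^\mu)$ and $s\log n=O(p^{2\mu-1})$, the test has size $q=\tO(p^\mu)$. In particular, $q+1\le p_0/h\le r$ and $q=o(m)$.

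\medskip\noindent{\it The instance.} Use the equation of Property~\ref{POne}, and put
\[
G=n+1,\qquad \Gamma=2GT,\qquad D=\Gamma+G,\qquad V=(p-r)D+(p-p_0)+\Gamma-G .
\]
Every item has fixed cost $C_i=D+1$. There are three kinds of items.
\begin{itemize}
\item The $tg$ main items have $\uc_i=D$ and $d_i=2G\alpha_i$.
\item There are $r$ \emph{special} items with $\uc_i=0$. They comprise one item with deviation $2G\alpha'_j$ for each auxiliary variable $z_j$, one \emph{guard} with deviation $\Gamma-G$, and further items with deviation 0.
\item The remaining $n-tg-r\ge0$ items are \emph{idle}. They have $\uc_i=V+1$ and $d_i=0$.
\end{itemize}

Suppose that $Y$ contains all special items. Every sum of deviations is a multiple of $G$. It is an odd multiple if the guard is used, whereas $\Gamma$ is an even multiple. The guard alone gives $\Gamma-G$. Therefore,
\begin{equation}\label{EPhi}
\varphi(Y)=\begin{cases}\Gamma,&\text{if $Y$ contains an accepted set of main items,}\\ \Gamma-G,&\text{otherwise.}\end{cases}
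\end{equation}

\medskip\noindent{\it Correctness.} Suppose that some assignment satisfies all circuits. Let $Y$ consist of the special items and a balanced set encoding this assignment. Then $|Y|=p_0$. Let $X$ consist of any $p-p_0$ other items. By Property~\ref{PTest}(ii) and~(\ref{EPhi}), the total cost is
\[
(p_0-r)D+(p-p_0)(D+1)+\Gamma-G=V .
\]

Conversely, let $(X,Y)$ have cost at most $V$. Each of the $p$ selected items costs at least $D$, unless it is a special item in $Y$. Since $V<(p-r+1)D$, all special items are in $Y$. No idle item is in $Y$. Hence, the cost equals $(p-r)D+|X|+\varphi(Y)$.

Since $G>p-p_0$, the value $\varphi(Y)=\Gamma$ is impossible. By~(\ref{EPhi}), $Y$ contains no accepted set and $|X|\le p-p_0$. Thus, $Y$ has at least $p_0-r=th$ main items. By Property~\ref{PTest}(i), it has at most $h$ in each block, so they form a balanced set. By Property~\ref{PTest}(ii), the encoded assignment satisfies all circuits.

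For $\DV(p,k)$ with $p\le n/2$, we have $p_0=p$. The argument above then shows that the circuits are satisfiable if and only if $\uc(Y)+\varphi(Y)\le V$ for some $Y$ with $|Y|=p$. Re-set all $C_i$ to 0. Since $X=Y$ is feasible for every $k$, this is the question of whether the optimum of $\DV(p,k)$ is at most $V$.

\medskip\noindent{\it Running time.} All numbers are at most $U=2^qn^{O(1)}$. By~(\ref{ESize}), $nU=2^{o(m)}$, and the instance is built in $2^{o(m)}$ time. The assumed algorithm solves it in $2^{\theta\Lambda}(nU)^{O(1)}=2^{(\theta+o(1))m}$ time.
\end{proof}

\begin{corollary}\label{CMain}
Let $\varepsilon>0$.
\begin{itemize}
\item[(a)] If H$(\beta)$ holds for some $\beta<1$, then neither $\DV(p)$ nor $\DV(p,k)$ can be solved in $2^{(1-\varepsilon)n}(nU)^{O(1)}$ time. In particular, neither has a pseudo-polynomial algorithm.
\item[(b)] If H$(\beta)$ holds for some $\beta<\delta/(2+\delta)$, then for no regular function $p(n)\ge(\log n)^{1+\delta}$ can $\DV(p)$ with $p=p(n)$ be solved in $B(n,p)^{1-\varepsilon}(nU)^{O(1)}$ time. The same holds for $\DV(p,k)$ if $p(n)\le n/2$.
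\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $p=\lfloor n/2\rfloor$, so that $B(n,p)\ge2^{n-1}$. For (b), take $a=1+\delta$.
\end{proof}

\section{Weighted uncertainty}\label{SW}

In the weighted problems of~\cite{L}, raising the cost of item $i$ consumes $v_i=w_id_i$ units of the budget in \textsc{W-Dis-Vol}, and $v_i=w_i$ units in \textsc{W-Dis-Car} and \textsc{W-Con-Car}. In all three cases, $\varphi(Y)=\max\{d(S):S\subseteq Y,\ v(S)\le\Gamma\}$.

\begin{observation}\label{OW}
For non-negative integer weights, Theorems~\ref{TEnum}--\ref{TMain} hold for the $(p)$ and $(p,k)$ variants of these three problems.
\end{observation}

\begin{proof}
The lower bounds follow by taking $w_i=1$ for the volume budget and $w_i=d_i$ for the cardinality budget. In Theorem~\ref{TEnum}, test $v(Y)\le\Gamma$ instead of $d(Y)\le\Gamma$. In \textsc{Slots}, record both the deviation $\xi_j$ and the consumption $\eta_j$ of each slot. Apply the proof of Property~\ref{PSimp} to the box $[0,U^2]^{2p}$ and the hyperplanes $\eta(S)=\Gamma$ and $\xi(S)=\xi(S')$. There are still $2^{O(p^2)}$ regions with $O(p)$ inequalities each.
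\end{proof}

The construction in Theorem~\ref{TSum} also settles an open entry of Table~1 in~\cite{L}.

\begin{observation}\label{ONorm}
For rational data and $p$ being part of the input, the problems \textsc{W-Con-Car}$(p)$ and \textsc{W-Con-Car}$(p,k)$ with $w_i=1/d_i$ are NP-hard.
\end{observation}

\begin{proof}
Deciding whether $p$ of given positive integers $a_i$ sum to $T$ is NP-complete. Take $A$, $D$ and $\Gamma$ as in the proof of Theorem~\ref{TSum}. Put $w_i=D+a_i$, $d_i=1/w_i$, $\uc_i=(A+1)a_i/D^2$ and $V=(p-1)/D+(A+1)T/D^2$. As before, set $C_i=V+1$ or $C_i=0$, respectively.

For $|Y|=p$, the adversary can raise $j=p$ costs if $a(Y)<T$, and $j=p-1$ costs otherwise. Since $1/D-a_i/D^2\le d_i\le1/D$, we have $j/D-A/D^2\le\varphi(Y)\le j/D$. If $a(Y)=T$, then the cost is at most $V$. If $a(Y)>T$, then it is at least $V+1/D^2$. If $a(Y)<T$, then it exceeds $V$ because $D>A+(A+1)T$.
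\end{proof}

\section{Conclusions}

Table~\ref{Tab} collects the results. If H$(\beta)$ holds for all $\beta>0$, then enumeration can be beaten by a square root for $p=o(\log n)$, and by no fixed power for $p\ge(\log n)^{1+\delta}$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Range of $p$ & Time & Limit on improvement & Reference\\ \hline\hline
fixed $p\ge2$ & $n^{\lceil p/2\rceil+o(1)}$ & exponent of $p$-SUM & Theorems \ref{TMitm}, \ref{TSum}\\ \hline
$p\to\infty$, $p=o(\log n)$ & $B^{1/2+o(1)}$ & & Theorem \ref{TMitm}\\ \hline
regular $p\ge(\log n)^{1+\delta}$ & $B$ & no $B^{1-\varepsilon}$ under H$(\beta)$, & Theorem \ref{TEnum},\\
 & & for some $\beta<\delta/(2+\delta)$ & Corollary \ref{CMain}(b)\\ \hline
unrestricted & $2^n$ & no $2^{(1-\varepsilon)n}$ under H$(\beta)$, & Theorem \ref{TEnum},\\
 & & for some $\beta<1$ & Corollary \ref{CMain}(a)\\ \hline
\end{tabular}
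\caption{Complexity of $\DV(p)$ and $\DV(p,k)$, where $B=B(n,p)$. Factors polynomial in $L$, and in the last two rows also in $n$, are omitted. The limit in the first row concerns polynomially bounded integers. The limit in the third row needs $p\le n/2$ for $\DV(p,k)$.}\label{Tab}
\end{table}

Three questions remain open: the best exponent for $p=\Theta(\log n)$, the best exponent of $\DV(p,k)$ for $p=\alpha n$ with $1/2<\alpha<1$, and whether H$(\beta)$ can be replaced by a hypothesis on formulas of arbitrary polynomial size.

\end{document}
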